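# Robust multivariate association, Fisher consistency and infinite divisibility

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 60E07, 62G35, 62H12, 62H20

**Keywords:** Multivariate association measures; Density divergence; Dimension reduction; Fisher consistency; Infinite divisibility; Robustness

## Abstract

Robust and nonlinear versions of canonical correlation analysis maximize an index of dependence over linear combinations of several sets of variables. In this article, we determine which relationships such a method can recover. The sets are assumed to be linked by mutually independent relationships with arbitrary distributions, and an index is called Fisher consistent if, in every such model, its maximum is attained at one of the relationships. We prove that a location and scale invariant, lower semicontinuous index that is both Fisher consistent and robust must vanish whenever the dependence is carried by an infinitely divisible summand. In particular, it cannot detect normal correlation. This is the only obstruction: we construct a single Fisher consistent index that is Lipschitz in total variation and positive at every other distribution. For two sets, a sequential procedure based on this index recovers all relationships above a fixed strength. It needs a sample size proportional to the dimension, tolerates a small constant fraction of adversarial outliers, and requires no moments, densities or gaps between strengths. No efficient algorithm is claimed. Finally, even when each of two sets is normal, mutual information is the only Fisher consistent member of the power and alpha divergence families.

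## 1. Introduction

Canonical Correlation Analysis (CCA), due to Hotelling [11], describes the dependence between two random vectors through their most strongly correlated linear combinations. Correlation misses nonlinear relationships and is easily distorted by outliers. The usual remedy for both defects is to keep the maximization and change the index.

Branco et al. [6] and Alfons et al. [1] used robust correlations, and the latter authors derived influence functions and established Fisher consistency at elliptical distributions. Yin [21] used the Kullback–Leibler (KL) divergence, an approach extended to multiple sets by Iaci et al. [14] and revisited by Tsur et al. [19]. Iaci and Sriram [13] pursued robustness and nonlinearity together, with two families of indices based on power and alpha divergences. They showed that the sample maximizers converge to the population maximizers, and they left open a theory of robustness based on influence functions.

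Behind that problem lies a more basic one. In the main simulation of [13], two sets are linked by a quadratic and a linear relationship that are independent of each other, and a method is judged by whether it returns these two relationships. However, the maximizer of a dependence index need not be one of the relationships; it may be a blend of several. Which relationships can be found by an index that resists outliers and never prefers a blend?

In this article, we give an exact answer for location and scale invariant, lower semicontinuous indices, and for any number of sets. Say that a random vector has *divisible dependence* if it is the sum of a vector with independent coordinates and an independent, infinitely divisible vector. A robust index that is Fisher consistent for all models of independent relationships must be zero at every such vector. Conversely, one robust and Fisher consistent index is positive at all other vectors. For a pair with one normal coordinate, the relationships that are lost are precisely the linear regressions with independent errors. Thus, every nonlinear or heteroscedastic dependence on a normal variate can be recovered, whereas the classical relationships of CCA cannot. For two sets we also give a finite-sample recovery theorem whose constants depend neither on the dimension nor on the number of relationships.

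Our model is that of independent vector analysis; see Anderson et al. [3]. Our definition of Fisher consistency is the multiple-set form of a requirement that Huber [12] placed on projection indices for one set, and the use of the central limit theorem in Section 4 follows his argument. By a theorem of Witsenhausen [20], the maximal correlation meets the requirement, but it is not robust. For the related one-set problem of independent component analysis, Auddy and Yuan [4] obtained optimal rates under moment conditions, and Leyder et al. [15] proposed a robust method that minimizes the dependence between components. Our construction uses two classical devices, Khintchine's functional [16] and the accompanying infinitely divisible laws [9].

The rest of the article proceeds as follows. Section 2 introduces the model and the new index and states the characterization. Section 3 treats dimension reduction from contaminated samples. Section 4 concerns influence functions and the divergence families of [13], and Section 5 contains concluding remarks. All proofs are in the Appendix.

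## 2. Methodology

In this section, we define the two properties asked of an index and determine when they are compatible. Throughout, $C$ denotes a positive constant that depends only on the number $m\ge2$ of sets. A functional of a distribution is applied freely to a random vector having that distribution, and $\circ$ denotes the coordinatewise product.

### 2.1. Relationships and association indices

Let $\mathbf X^{(1)},\dots,\mathbf X^{(m)}$ have dimensions $p_1,\dots,p_m$, and let $p=\sum p_k$. We assume that, for unknown nonsingular matrices $\mathbf A^{(k)}$ and some $r\ge1$,

$$\mathbf A^{(k)}\mathbf X^{(k)}=(Z_{1k},\dots,Z_{rk},\mathbf E^{(k)T})^T,\qquad k=1,\dots,m. \tag{1}$$

Here the *relationships* $\mathbf Z_j=(Z_{j1},\dots,Z_{jm})$, $j=1,\dots,r$, and the noise vectors $\mathbf E^{(1)},\dots,\mathbf E^{(m)}$ are mutually independent. Their distributions are arbitrary, and the noise vectors may be absent.

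For coefficient vectors $\mathbf a=(\mathbf a^{(1)},\dots,\mathbf a^{(m)})$, let $\mathbf W_{\mathbf a}=(\mathbf a^{(1)T}\mathbf X^{(1)},\dots,\mathbf a^{(m)T}\mathbf X^{(m)})$ be the vector of variates. By (1), it is a sum of independent terms,

$$\mathbf W_{\mathbf a}=\mathbf W_0+\sum_{j=1}^r\mathbf w_j\circ\mathbf Z_j, \tag{2}$$

where $\mathbf w_j\in\mathbb R^m$ and $\mathbf W_0$ has independent coordinates. Every vector $\mathbf w\circ\mathbf Z_j$ is itself of the form $\mathbf W_{\mathbf a}$.

An *index* is a functional $\mathcal I$ from the distributions on $\mathbb R^m$ to $[0,\infty]$ that is lower semicontinuous under weak convergence and satisfies $\mathcal I(\mathbf s\circ\mathbf W+\mathbf c)=\mathcal I(\mathbf W)$ whenever all $s_k\neq0$. It is *Fisher consistent* if, in every model (1),

$$\mathcal I(\mathbf W_{\mathbf a})\le\max_{1\le j\le r}\mathcal I(\mathbf Z_j)\quad\text{for all }\mathbf a. \tag{3}$$

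This asks only that some relationship be among the maximizers.

Let $\Phi$ be the standard normal distribution on $\mathbb R^m$. The largest association that a fraction $\varepsilon$ of outliers can create among independent normal variates is

$$b_{\mathcal I}(\varepsilon)=\sup_H\mathcal I\big((1-\varepsilon)\Phi+\varepsilon H\big).$$

We call $\mathcal I$ *robust* if $b_{\mathcal I}(\varepsilon)\to0$ as $\varepsilon\to0$.

Either property alone is compatible with detecting all dependence. The Hellinger distance between a distribution and the product of its marginals is a robust index. For $m=2$, the maximal correlation is a Fisher consistent index [20], but a single atom gives $b_{\mathcal I}(\varepsilon)=1$.

### 2.2. Divisible dependence

Let $\mathcal D$ be the class of distributions of sums $\mathbf N+\mathbf L$, where $\mathbf N$ has independent coordinates, $\mathbf L$ is infinitely divisible, and $\mathbf N$ and $\mathbf L$ are independent. This class contains all product distributions and all multivariate normal, stable and compound Poisson distributions. It is closed under convolution and under the maps $\mathbf z\mapsto\mathbf s\circ\mathbf z+\mathbf c$. Membership is easy to decide in two common situations.

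**Proposition 1.** *Let $m=2$.*

(a) *If $U$ is normal, then $(U,V)\in\mathcal D$ if and only if $V-\beta U$ is independent of $U$ for some constant $\beta$.*

(b) *If $U$ is bounded, then $(U,V)\in\mathcal D$ if and only if $U$ and $V$ are independent.*

In the main simulation of [13], therefore, the linear relationship lies in $\mathcal D$ and the quadratic one does not.

### 2.3. A robust and Fisher consistent index

Let $\varphi_P$ be the characteristic function of a distribution $P$ on $\mathbb R^m$, and define

$$\delta(P,Q)=\Big(\int|\varphi_P-\varphi_Q|^2\,d\Phi\Big)^{1/2},\qquad \Delta(P)=\inf_{Q\in\mathcal D}\delta(P,Q).$$

The metric $\delta$ is the Gaussian kernel distance of [10]. Up to a constant, $\delta^2$ is the density power divergence with $\alpha=1$ between Gaussian smoothings of $P$ and $Q$. We measure dispersion by Khintchine's functional

$$K(P)=-2^{-m}\int_{[-1,1]^m}\log|\varphi_P(\mathbf x)|^2\,d\mathbf x\in[0,\infty].$$

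With $\kappa=1/(14m^2)$, put

$$\mathcal J(P)=\left[\{\kappa-K(P)\}\frac{\Delta(P)}{K(P)}\right]^2\quad\text{if }0<K(P)<\kappa,$$

and $\mathcal J(P)=0$ otherwise. The proposed index is

$$\mathcal S(\mathbf W)=\sup_{\mathbf s\in\mathbb R^m}\mathcal J(\mathbf s\circ\mathbf W). \tag{4}$$

We call $\mathcal S(\mathbf Z_j)$ the *strength* of the $j$th relationship.

When independent vectors are summed, $K$ is additive and $\Delta$ is subadditive. Hence the ratio $\Delta/K$ of a blend cannot exceed the largest ratio among its terms, and the factor $\kappa-K$ makes the blend strictly worse. Such a ratio would ordinarily be unstable near $K=0$, where a few outliers determine both its numerator and its denominator. Here it is stable, because a nearly degenerate distribution lies within $O(K^2)$ of an infinitely divisible one. This is the reason for measuring the distance to $\mathcal D$ instead of the distance to independence.

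### 2.4. The relationships that can be recovered

Our main result is the following, where TV denotes total variation distance.

**Theorem 1** (*Characterization*). *Let $m\ge2$.*

(a) *If $\mathcal I$ is a Fisher consistent index, then $\mathcal I(P)\le b_{\mathcal I}(\varepsilon)$ for every $P\in\mathcal D$ and every $\varepsilon\in(0,1)$. In particular, every robust and Fisher consistent index vanishes on $\mathcal D$.*

(b) *$\mathcal S$ is a Fisher consistent index, and $\mathcal S(P)>0$ if and only if $P\notin\mathcal D$. It is robust, and in fact $|\mathcal S(P)-\mathcal S(Q)|\le C\,\mathrm{TV}(P,Q)$ for all $P$ and $Q$.*

(c) *Suppose that $m=2$ and that some relationship in (1) is not in $\mathcal D$. Then every maximizer of $\mathcal S(\mathbf W_{\mathbf a})$ satisfies $\mathbf W_{\mathbf a}=\mathbf w\circ\mathbf Z_j+\mathbf c$ almost surely, where $w_1w_2\ne0$ and $\mathbf Z_j$ is a relationship of greatest strength.*

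The proof is in Appendix A.2. By part (a), an arbitrarily small fraction of outliers can make a Fisher consistent index at least as large at independence as it is at any normal correlation. Agreement with CCA under normality, usually regarded as a virtue, is therefore incompatible with having both properties. Note that part (c) allows ties among the strengths.

## 3. Dimension reduction

In this section, we take $m=2$ and recover the relationships one at a time from a contaminated sample. With more sets, the procedure can be applied to any two of them.

### 3.1. A sequential procedure

Draw $n\ge p$ independent observations from (1), and let an adversary who has seen them replace at most $\varepsilon n$. Let $\widehat{\mathcal J}(\mathbf a)$ be the value of $\mathcal J$ at the resulting empirical distribution of $\mathbf W_{\mathbf a}$.

In place of the usual requirement that successive variates be uncorrelated, we use a robust covariance. With $\psi(u)=\max\{-2,\min(u,2)\}$, define

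$$\Gamma(S,T)=\sup_{x,y\in\mathbb R}\big|\mathrm{Cov}\{\psi(S-x),\psi(T-y)\}\big|.$$

Let $\widehat\Gamma(\mathbf a,\mathbf a')$ be its empirical value at the first coordinates of $\mathbf W_{\mathbf a}$ and $\mathbf W_{\mathbf a'}$. The constant $c_0$ below is specified in the proof of Theorem 2.

*Step 0:* Fix a threshold $\tau\in(0,1]$ and set $i=1$.

*Step 1:* Among all $\mathbf a$ with $\widehat\Gamma(\mathbf a,\widehat{\mathbf a}_l)\le c_0\tau^2$ for every $l<i$, choose $\widehat{\mathbf a}_i$ so that $\widehat{\mathcal J}(\widehat{\mathbf a}_i)$ is within $1/n$ of the supremum.

*Step 2:* If $\widehat{\mathcal J}(\widehat{\mathbf a}_i)\le\tau$, stop and report $\widehat{\mathbf a}_1,\dots,\widehat{\mathbf a}_{i-1}$. Otherwise, increase $i$ by one and return to Step 1.

The coefficient vectors are not normalized, so Step 1 also performs the maximization over scale in (4). No whitening or bandwidth selection is needed.

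### 3.2. Accuracy of the estimated variates

Since no moments are assumed, we measure the size of a random variable or vector by

$$\sigma(\mathbf W)=\mathrm E\min(1,|\mathbf W-\mathbf W'|^2),$$

where $\mathbf W'$ is an independent copy of $\mathbf W$. This bounded analogue of the variance is zero only for constants. Below, $\mathbf W_{\widehat{\mathbf a}_i}$ is evaluated at a new, uncontaminated observation, with $\widehat{\mathbf a}_i$ held fixed.

**Theorem 2** (*Recovery under contamination*). *There are absolute constants $c_0,c_1,C_1>0$ with the following property. Let $m=2$, assume (1), let $t>0$, and suppose that*

$$\eta=\varepsilon+\sqrt{\frac{p\log(en/p)+t}{n}}\le c_1\tau^5.$$

*Then, with probability at least $1-e^{-t}$ and for every choice of the outliers, the procedure stops, and its reported vectors $\widehat{\mathbf a}_i$ correspond to distinct relationships $\mathbf Z_{j(i)}$ as follows.*

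(a) *Every relationship of strength at least $2\tau$ is among the $\mathbf Z_{j(i)}$, and each $\mathbf Z_{j(i)}$ has strength at least $\tau/2$.*

(b) *Write $\mathbf W_{\widehat{\mathbf a}_i}=\widehat{\mathbf w}_i\circ\mathbf Z_{j(i)}+\mathbf e_i$, where $\mathbf e_i$ collects all other terms of (2). Then*

$$\sigma(\mathbf e_i)\le C_1\eta/\tau,\qquad \sigma(\widehat w_{ik}Z_{j(i)k})\ge c_0\tau^2,\quad k=1,2.$$

The proof is in Appendix A.3. The error does not accumulate from one step to the next. If $2\tau$ is at most the smallest positive strength, the number of reported vectors is exactly the number of relationships outside $\mathcal D$.

Part (b) can also be read in terms of angles. Fix $\tau$ and a model in which no nonzero linear combination within a set is constant. By compactness of the unit sphere, $\sigma(\mathbf u^T\mathbf X^{(k)})$ is at least a positive multiple of $\min(1,|\mathbf u|^2)$. Hence the angle between each estimated coefficient vector and the true one is $O(\eta^{1/2})$.

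## 4. Influence functions and density divergences

The proof of Theorem 1(a) uses relationships with rare large values. We now show that the conflict persists for smooth, light-tailed perturbations of the normal model, and we apply this to the indices of [13].

Let $m=2$, and let $\phi_\rho$ be the standard bivariate normal density with correlation $\rho$, where $0<|\rho|<1$. A locally integrable function IF is an *influence function* of $\mathcal I$ at $\phi_\rho$ if

$$\frac{d}{dt}\mathcal I(\phi_\rho+tg)\Big|_{t=0}=\int \mathrm{IF}\cdot g$$

for every smooth, compactly supported $g$ with $\int g=0$.

For variates with unit variances, joint density $f$ and product of marginal densities $f_0$, the power and alpha divergence indices of [13] are

$$\mathcal R_\alpha=\int\Big\{f_0^{1+\alpha}-\Big(1+\frac1\alpha\Big)f_0^\alpha f+\frac1\alpha f^{1+\alpha}\Big\},\qquad \mathcal A_\alpha=\frac{1-\int f_0^\alpha f^{1-\alpha}}{\alpha(1-\alpha)},$$

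for $\alpha>0$ and $\alpha\notin\{0,1\}$, respectively. The families are completed by the KL index, which is the mutual information of the variates.

**Theorem 3** (*Failure near the normal model*). *Consider the inequality*

$$\mathcal I\big((\mathbf Z_1+\mathbf Z_2)/\sqrt2\big)>\mathcal I(\mathbf Z_1)=\mathcal I(\mathbf Z_2) \tag{5}$$

*for two independent, identically distributed relationships with unit variances.*

(a) *Let $\mathcal I$ be a functional on bivariate densities with finite variances. Suppose that it is finite and weakly lower semicontinuous at $\phi_\rho$, and that it has an influence function there which is not almost everywhere a polynomial of degree at most two. Then (5) holds for relationships arbitrarily close to $\phi_\rho$ in total variation.*

(b) *If $\mathcal I=\mathcal R_\alpha$ with $\alpha>0$, or $\mathcal I=\mathcal A_\alpha$ with $\alpha\notin\{0,1\}$, then (5) holds in a model in which $\mathbf X^{(1)}$ and $\mathbf X^{(2)}$ are each standard bivariate normal.*

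(c) *Mutual information satisfies (3) in every model (1) in which $\mathbf X^{(1)}$ is nonsingular normal.*

The proof is in Appendix A.4. Part (a) applies whenever the influence function is bounded and nonconstant, as it is for the Spearman and Kendall correlations. Part (c) is a direct consequence of the Shannon–Stam inequality, and is included to complete the classification.

## 5. Discussion

We have shown that, for models of independent relationships, infinite divisibility is the exact boundary of robust and Fisher consistent maximum association. The negative half of this statement concerns the maximization of an index over an unrestricted class of models. It does not contradict Fisher consistency within elliptical families [1], or good performance in particular models such as those simulated in [13]. Nor does it apply to methods that also examine the dependence between the variates and the remaining coordinates, as in [3,15]. It shows that some such additional information or restriction is needed to handle normal relationships.

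The positive half is a statistical result only. Evaluating $\Delta$ requires a minimization over $\mathcal D$, and Step 1 is not a convex problem. We have not optimized the constants, and we do not claim that the rate in Theorem 2 is the best possible. For $m\ge3$ we have proved that the maximum of $\mathcal S$ is attained at a relationship, but not that it is attained only there. An easily computed index with the properties in Theorem 1(b) would be of practical interest.

## Appendix A

### A.1. Properties of the functional

We use the following standard facts [18]. The infinitely divisible distributions form a weakly closed class in which the compound Poisson distributions are dense. An infinitely divisible variable that is bounded is constant.

Let $v(P)$ be the average of $1-|\varphi_P|^2$ over $[-1,1]^m$, so that $v\le K$. By Fubini's theorem, every $\mathbf W$ has a *center* $\mathbf c$ satisfying $\mathrm E\min(1,|\mathbf W-\mathbf c|^2)\le\sigma(\mathbf W)$.

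**Lemma 1.**

(i) *$\sigma\le7mv\le7mK$, and $1-|\varphi_P|^2\le7m^2v(P)$ on $[-1,1]^m$.*

(ii) *$\Delta(P*Q)\le\Delta(P)+\Delta(Q)$, and $\Delta(P)=0$ if and only if $P\in\mathcal D$.*

(iii) *$\Delta\le CK^2$. Consequently, $\mathcal J^{1/2}\le C\min(K,1)$ and $\mathcal J\le C\Delta$.*

(iv) *If $m=2$, then $\mathcal J(\mathbf W)\le C\sigma(W_k)^{1/2}$ for $k=1,2$.*

**Proof.** (i) Let $\mathbf W\sim P$ and $\mathbf T=\mathbf W-\mathbf W'$. Then $v=\mathrm E\{1-\prod_k(\sin T_k)/T_k\}$. Apply the inequality $1-|\sin u|/|u|\ge\min(1,u^2)/7$ to the largest $|T_k|$, which is at least $|\mathbf T|/\sqrt m$. This gives $v\ge\sigma/(7m)$. For $\mathbf x\in[-1,1]^m$,

$$1-|\varphi_P(\mathbf x)|^2=\mathrm E(1-\cos\mathbf x^T\mathbf T)\le\mathrm E\min(2,m|\mathbf T|^2/2)\le m\sigma .$$

(ii) Characteristic functions are bounded by one, so $\delta(P*Q,P'*Q')\le\delta(P,P')+\delta(Q,Q')$. Since $\mathcal D$ is closed under convolution, $\Delta$ is subadditive.

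Suppose that $\delta(Q_n,P)\to0$ with $Q_n\in\mathcal D$. The integrals of $\varphi_{Q_n}$ over every cube converge to those of $\varphi_P$, so $(Q_n)$ is tight by the usual truncation inequality. Every limit point has characteristic function $\varphi_P$, and hence $Q_n\to P$ weakly.

Write $Q_n=N_n*L_n$ as in the definition of $\mathcal D$. The two factors of a tight sequence of convolutions become tight after opposite translations [17, Theorem III.2.2]. Along a subsequence, the translated factors converge to a product distribution and an infinitely divisible distribution. Thus $P\in\mathcal D$. The converse is immediate.

(iii) All the functionals are translation invariant, so assume that $\mathbf 0$ is a center of $\mathbf W$. Let $A=\{|\mathbf W|\le1\}$, $\mathbf b=\mathrm E(\mathbf W1_A)$ and $\mathbf Y=\mathbf W-\mathbf b$. Then

$$\Pr(A^c)\le\sigma,\quad |\mathbf b|^2\le\sigma\le1,\quad \mathrm E(\mathbf Y1_A)=\mathbf b\Pr(A^c),\quad \mathrm E(|\mathbf Y|^21_A)\le4\sigma.$$

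Expanding the exponential on $A$ shows that the characteristic function $\varphi$ of $\mathbf Y$ satisfies

$$|\varphi(\mathbf x)-1|\le(2+|\mathbf x|+2|\mathbf x|^2)\sigma.$$

The function $e^{\varphi-1}$ is the characteristic function of a compound Poisson distribution. Since $\mathrm{Re}(\varphi-1)\le0$, we have $|e^{\varphi-1}-\varphi|\le|\varphi-1|^2/2$. Therefore $\Delta\le C\sigma^2\le CK^2$. The two consequences follow from $\mathcal J\le\kappa^2\Delta^2/K^2$ for $0<K<\kappa$.

(iv) Replacing $W_k$ by its center $c$ gives a product distribution. This changes the characteristic function at $\mathbf x$ by at most

$$\mathrm E\min(2,|\mathbf x||W_k-c|)\le(2+|\mathbf x|)\sigma(W_k)^{1/2}.$$

Hence $\Delta\le C\sigma(W_k)^{1/2}$, and (iii) applies. □

**Lemma 2.** *$|\mathcal J(P)-\mathcal J(Q)|\le C\delta(P,Q)$ for all $P$ and $Q$.*

**Proof.** Write $\delta=\delta(P,Q)$ and $R=\mathcal J^{1/2}$. We may assume that $R(P)>R(Q)$, so that $0<K(P)<\kappa$. Since $\mathcal J$ is bounded, we may also assume that $\delta$ is smaller than a constant depending on $m$.

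Now $|v(P)-v(Q)|\le C\delta$, so both $v(P)$ and $v(Q)$ are at most $3\kappa/2$. By Lemma 1(i), $|\varphi_P|^2$ and $|\varphi_Q|^2$ are at least $1/4$ on $[-1,1]^m$. It follows that $|K(P)-K(Q)|\le C\delta$.

Let $M=(\kappa-K)_+\Delta$, which equals $RK$ at both $P$ and $Q$. As $\Delta\le2$ and $|\Delta(P)-\Delta(Q)|\le\delta$, we have $|M(P)-M(Q)|\le C\delta$. Therefore

$$K(P)\{R(P)-R(Q)\}=M(P)-M(Q)+R(Q)\{K(Q)-K(P)\}\le C\delta.$$

By Lemma 1(iii), $R(P)+R(Q)\le2R(P)\le CK(P)$. Combining the two bounds gives $R(P)^2-R(Q)^2\le C\delta$. □

**Lemma 3.** *Let $\mathbf W=\sum_{j=0}^r\mathbf W_j$ be a sum of independent vectors with $\mathcal J(\mathbf W)>0$. Then, for some $j$, we have $K(\mathbf W-\mathbf W_j)<\kappa$ and*

$$\mathcal J(\mathbf W)\le\Big\{1-\frac{K(\mathbf W-\mathbf W_j)}{\kappa}\Big\}^2\mathcal J(\mathbf W_j). \tag{6}$$

**Proof.** Put $K_j=K(\mathbf W_j)$ and $K=K(\mathbf W)=\sum K_j\in(0,\kappa)$. Then

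$$\Delta(\mathbf W_j)=\frac{K_j}{\kappa-K_j}\,\mathcal J(\mathbf W_j)^{1/2},$$

where both sides vanish if $K_j=0$. Subadditivity of $\Delta$ gives

$$\mathcal J(\mathbf W)^{1/2}\le\sum_j\frac{K_j}{K}\,\frac{\kappa-K}{\kappa-K_j}\,\mathcal J(\mathbf W_j)^{1/2}\le\sum_j\frac{K_j}{K}\Big(1-\frac{K-K_j}{\kappa}\Big)\mathcal J(\mathbf W_j)^{1/2}.$$

The weights $K_j/K$ sum to one, and $K-K_j=K(\mathbf W-\mathbf W_j)$. Bounding the weighted average by its largest entry proves (6). □

### A.2. Characterization

**Proof of Theorem 1.** (a) Fix $\varepsilon\in(0,1)$ and $h>0$, and let $Q$ be compound Poisson with intensity $\lambda$. Let $Q_n$ have the same jump distribution and intensity $\lambda/n$, and put $P_n=N(\mathbf 0,h^2\mathbf I/n)*Q_n$.

With probability $e^{-\lambda/n}$ there is no jump. After multiplication by $\sqrt n/h$, therefore, $P_n$ has the form $(1-\varepsilon)\Phi+\varepsilon H$ for all large $n$. By invariance, $\mathcal I(P_n)\le b_{\mathcal I}(\varepsilon)$. Applying (3) to the sum of $n$ relationships with distribution $P_n$ yields

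$$\mathcal I\{N(\mathbf 0,h^2\mathbf I)*Q\}\le\mathcal I(P_n)\le b_{\mathcal I}(\varepsilon).$$

Every infinitely divisible $\mathbf L$ is a weak limit of distributions of the form on the left, so $\mathcal I(\mathbf L)\le b_{\mathcal I}(\varepsilon)$ by lower semicontinuity. Finally, take $\mathbf L$ as the only relationship in (1), and take the coordinates of $\mathbf N$ as the noise. Then (3) gives $\mathcal I(\mathbf N+\mathbf L)\le\mathcal I(\mathbf L)$.

(b) Invariance follows from (4) and the translation invariance of $\mathcal J$. Weak convergence implies convergence in $\delta$, so $\mathcal J$ is weakly continuous by Lemma 2. As a supremum of continuous functionals, $\mathcal S$ is lower semicontinuous. The Lipschitz bound follows from Lemma 2, because $\delta\le2\,\mathrm{TV}$ and rescaling does not increase total variation.

If $\mathbf W\in\mathcal D$, then $\mathbf s\circ\mathbf W\in\mathcal D$ for all $\mathbf s$, and $\mathcal S(\mathbf W)=0$. In particular $\mathcal S(\Phi)=0$, so $b_{\mathcal S}(\varepsilon)\le C\varepsilon$. If $\mathbf W\notin\mathcal D$, then $\Delta(s\mathbf W)>0$ and $K(s\mathbf W)>0$ for every scalar $s>0$, by Lemma 1. Since $K(s\mathbf W)\to0$ as $s\to0$, we have $\mathcal J(s\mathbf W)>0$ for small $s$.

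For Fisher consistency, multiply (2) by $\mathbf s$ and apply Lemma 3. The noise term has $\mathcal J=0$, and $\mathcal J(\mathbf s\circ\mathbf w_j\circ\mathbf Z_j)\le\mathcal S(\mathbf Z_j)$. Thus $\mathcal J(\mathbf s\circ\mathbf W_{\mathbf a})\le\max_j\mathcal S(\mathbf Z_j)$ for all $\mathbf s$.

(c) Let $\mathcal S^*=\max_j\mathcal S(\mathbf Z_j)>0$. Let $\mathbf a$ be a maximizer, and choose $\mathbf s_n$ with $\mathcal J(\mathbf s_n\circ\mathbf W_{\mathbf a})\to\mathcal S^*$. Along a subsequence, (6) holds with one fixed $j\ge1$. With $\mathbf e=\mathbf W_{\mathbf a}-\mathbf w_j\circ\mathbf Z_j$, this forces

$$\mathcal J(\mathbf s_n\circ\mathbf w_j\circ\mathbf Z_j)\to\mathcal S^*=\mathcal S(\mathbf Z_j),\qquad K(\mathbf s_n\circ\mathbf e)\to0.$$

By Lemma 1(iv), $|s_{nk}w_{jk}|$ stays away from zero for $k=1,2$. So $w_{j1}w_{j2}\neq0$, and eventually $|s_{nk}|\ge s_0$ for some $s_0\in(0,1]$. Then $s_0^2\sigma(\mathbf e)\le\sigma(\mathbf s_n\circ\mathbf e)\to0$ by Lemma 1(i), and $\mathbf e$ is constant. □

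**Proof of Proposition 1.** Suppose that $(U,V)=\mathbf N+\mathbf L$ as in the definition of $\mathcal D$.

(a) By Cramér's theorem [8, Section XV.8], $N_1$ and $L_1$ are normal, possibly degenerate. The Lévy measure of $L_1$ is therefore zero, so that of $\mathbf L$ is concentrated on the second axis. Hence we may write $\mathbf L=(G_1,G_2+J)$, where $(G_1,G_2)$ is normal and independent of $J$. The pair $(U,G_2)$ is normal and independent of $N_2+J$. Choose $\beta$ so that $G_2-\beta U$ is uncorrelated with $U$. Then $V-\beta U$ is independent of $U$. Conversely, $(U,V)=(0,V-\beta U)+(U,\beta U)$ is a decomposition of the required kind.

(b) An independent summand of a bounded variable is bounded, so $L_1$ is constant. Then $U$ is a function of $N_1$ and is independent of $V=N_2+L_2$. The converse is immediate. □

### A.3. Recovery under contamination

Throughout this subsection $m=2$, so $\kappa=1/56$ and $\sigma\le14K$.

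**Lemma 4.** *Let $S$, $T$, $U$ and $e$ be real random variables.*

(i) *$|\Gamma(S,T+e)-\Gamma(S,T)|\le16\,\sigma(e)^{1/2}$.*

(ii) *If $e$ is independent of $U$ and $\sigma(e)\le1/2$, then, for all real $w$ and $w'$,*

$$\Gamma(wU+e,w'U)\ge\tfrac1{32}\min\{\sigma(wU),\sigma(w'U)\}.$$

**Proof.** The value of $\Gamma$ is unchanged by a shift or a sign change of either argument. We may therefore assume that zero is a center of $e$.

(i) Adding $e$ changes $\psi(T-y)$ by at most $\min(4,|e|)$, whose mean is at most $4\sigma(e)^{1/2}$. The other factor in the covariance, once centered, is bounded by $4$.

(ii) Assume further that $w,w'\ge0$ and that $U$ has median zero. Let $\chi$ denote truncation to $[-1,1]$, and let $g(u)=\mathrm E\psi(u+e)$. Since $\Pr(|e|<1)\ge1/2$, both $g-\chi/2$ and $\psi-\chi$ are nondecreasing. With $U'$ an independent copy of $U$,

$$\begin{aligned}\mathrm{Cov}\{\psi(wU+e),\psi(w'U)\}&=\tfrac12\mathrm E\big[\{g(wU)-g(wU')\}\{\psi(w'U)-\psi(w'U')\}\big]\\&\ge\tfrac14\mathrm E\big[|\chi(wU)-\chi(wU')|\,|\chi(w'U)-\chi(w'U')|\big].\end{aligned}$$

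Given $U$, the event $UU'\le0$ has probability at least $1/2$. On this event the last integrand is at least $\chi(w_0U)^2$, where $w_0=\min(w,w')$. Finally, $\sigma(w_0U)\le4\mathrm E\chi(w_0U)^2$. □

**Lemma 5.** *There is an absolute constant $C_2\ge1$ such that, with probability at least $1-e^{-t}$, for every choice of the outliers and all coefficient vectors, $\widehat{\mathcal J}$ and $\widehat\Gamma$ differ from their population values by at most $C_2\eta$.*

**Proof.** Let $P$ be the distribution of one observation and $P_n$ the empirical distribution before contamination. Let $\mathcal H$ be the class of intersections of at most four closed half-spaces in $\mathbb R^p$. By Sauer's lemma, the maximal number $s$ of its traces on $2n$ points satisfies $\log s\le Cp\log(en/p)$.

The relative deviation inequalities of Vapnik and Chervonenkis [5, Theorem 5.1] give, with probability at least $1-e^{-t}$,

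$$|P_n(A)-P(A)|^2\le\beta\{P_n(A)+P(A)\}\quad\text{for all }A\in\mathcal H, \tag{7}$$

where $\beta=4(\log s+\log8+t)/n\le C\eta^2$.

As a function of the observation, $k_{\mathbf z}=\exp(-|\mathbf W_{\mathbf a}-\mathbf z|^2)$ is an average of indicators of sets in $\mathcal H$. Indeed, each of its two factors is an average of indicators of slabs. By Jensen's inequality and (7),

$$|P_nk_{\mathbf z}-Pk_{\mathbf z}|^2\le\beta(P_nk_{\mathbf z}+Pk_{\mathbf z}).$$

By Plancherel's theorem, the squared $\delta$-distance between the distributions of $\mathbf W_{\mathbf a}$ under $P_n$ and under $P$ is

$$\frac2\pi\int_{\mathbb R^2}|P_nk_{\mathbf z}-Pk_{\mathbf z}|^2\,d\mathbf z\le4\beta.$$

Contamination changes every empirical characteristic function by at most $2\varepsilon$. Lemma 2 now gives the bound for $\widehat{\mathcal J}$.

Next, $\psi(u)=-2+\int_{-2}^21\{u\ge x\}\,dx$. Each covariance in the definition of $\Gamma$ is thus an integral over $[-2,2]^2$ of terms $P(A\cap B)-P(A)P(B)$, with $A$ and $B$ half-spaces. By (7), each of these probabilities differs from its contaminated empirical value by at most $\varepsilon+\sqrt{2\beta}$. □

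**Proof of Theorem 2.** By Lemma 1(iv), there is an absolute constant $c_2>0$ such that

$$\mathcal J(\mathbf W)\ge\tau/2\quad\text{implies}\quad\sigma(W_k)\ge c_2\tau^2,\quad k=1,2. \tag{8}$$

Put $c_0=c_2/64$ and $C_1=2C_2$. Choose $c_1$ so that $\eta\le c_1\tau^5$ implies

$$C_2\eta\le\tau/4,\qquad \xi:=16(C_1\eta/\tau)^{1/2}+C_2\eta<c_0\tau^2.$$

We work on the event of Lemma 5. Assume inductively that the vectors chosen before step $i$ correspond to distinct relationships $j(l)$, with

$$\mathcal J(\widehat{\mathbf w}_l\circ\mathbf Z_{j(l)})\ge\tau/2,\qquad\sigma(\mathbf e_l)\le C_1\eta/\tau. \tag{9}$$

Call the other relationships *new*. A new $\mathbf Z_j$ is independent of each $\mathbf Z_{j(l)}$. By Lemmas 4(i) and 5, coefficient vectors that produce $\mathbf w\circ\mathbf Z_j$ therefore satisfy $\widehat\Gamma(\mathbf a,\widehat{\mathbf a}_l)\le\xi$ for all $l<i$, and are allowed in Step 1. Since $1/n\le\eta$,

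$$\widehat{\mathcal J}(\widehat{\mathbf a}_i)\ge\mathcal S(\mathbf Z_j)-2C_2\eta\quad\text{for every new }j. \tag{10}$$

If the procedure stops at step $i$, it follows that all new relationships have strength less than $2\tau$.

Suppose that it does not stop. Then $\mathcal J(\mathbf W_{\widehat{\mathbf a}_i})>\tau/2$. Lemma 3 applied to (2) gives $j\ge1$ and a decomposition $\mathbf W_{\widehat{\mathbf a}_i}=\widehat{\mathbf w}_i\circ\mathbf Z_j+\mathbf e_i$ such that $K(\mathbf e_i)<\kappa$ and

$$\tau/2<\mathcal J(\mathbf W_{\widehat{\mathbf a}_i})\le\{1-K(\mathbf e_i)/\kappa\}\,\mathcal J(\widehat{\mathbf w}_i\circ\mathbf Z_j). \tag{11}$$

In particular, $\mathcal S(\mathbf Z_j)\ge\mathcal J(\widehat{\mathbf w}_i\circ\mathbf Z_j)\ge\tau/2$ and $\sigma(\mathbf e_i)\le1/4$.

If $j=j(l)$ for some $l<i$, then (8), (9) and Lemmas 4 and 5 would give

$$\widehat\Gamma(\widehat{\mathbf a}_i,\widehat{\mathbf a}_l)\ge c_2\tau^2/32-\xi>c_0\tau^2,$$

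contrary to Step 1. Hence $j$ is new, and we set $j(i)=j$. By (10), (11) and Lemma 5,

$$\mathcal S(\mathbf Z_j)-3C_2\eta\le\{1-K(\mathbf e_i)/\kappa\}\,\mathcal S(\mathbf Z_j).$$

Thus $K(\mathbf e_i)\le6\kappa C_2\eta/\tau$, and $\sigma(\mathbf e_i)\le14K(\mathbf e_i)\le C_1\eta/\tau$. This establishes (9) for $l=i$.

Each step that does not stop uses a new relationship, so the procedure stops by step $r+1$. Parts (a) and (b) follow from (8)–(10). □

### A.4. Influence functions and density divergences

We use the Shannon–Stam inequality [7]. If $\mathbf Y_j$ are independent with finite variances and differential entropies $h(\mathbf Y_j)$, and $\sum w_j^2=1$, then $h(\sum w_j\mathbf Y_j)\ge\sum w_j^2h(\mathbf Y_j)$.

**Proof of Theorem 3.** (a) A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence there is a smooth, compactly supported $g$ that is orthogonal to all polynomials of degree at most two and has $\int\mathrm{IF}\cdot g<0$. For small $t>0$, the function $f_1=\phi_\rho+tg$ is a positive density with the same first two moments as $\phi_\rho$, and $\mathcal I(f_1)<\mathcal I(\phi_\rho)$.

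Let $f_{n+1}$ be the density of $(\mathbf Z+\mathbf Z')/\sqrt2$, where $\mathbf Z$ and $\mathbf Z'$ are independent with density $f_n$. By the central limit theorem and lower semicontinuity,

$$\liminf_n\mathcal I(f_n)\ge\mathcal I(\phi_\rho)>\mathcal I(f_1).$$

So $\mathcal I(f_{n+1})>\mathcal I(f_n)$ for some $n$, which is (5). By the Shannon–Stam inequality, the KL divergence of $f_n$ from $\phi_\rho$ is at most that of $f_1$, which is $O(t^2)$. Pinsker's inequality gives the closeness in total variation.

(b) Choose $\rho\ne0$ small enough that $\mathcal I(\phi_\rho)$ is finite, and let $\phi_0$ be the standard bivariate normal density. Take $g=\partial_u\partial_v\zeta$, where $\zeta$ is smooth and compactly supported with $\int\zeta=0$. Adding $tg$ to $\phi_\rho$ changes neither the marginals nor the correlation. The derivative of the index at $t=0$ is $\int Fg=\int\zeta\,\partial_u\partial_vF$, where

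$$F=\frac{1+\alpha}{\alpha}(\phi_\rho^\alpha-\phi_0^\alpha)\ \text{ for }\mathcal R_\alpha,\qquad F=-\frac1\alpha\Big(\frac{\phi_0}{\phi_\rho}\Big)^\alpha\ \text{ for }\mathcal A_\alpha.$$

In both cases $\partial_u\partial_vF$ is nonzero at the origin. It is not constant in the first case, because it tends to zero at infinity. In the second case it is a polynomial times $e^q$ for a nonzero quadratic form $q$, and it is not constant because $e^{-q}$ is not a polynomial. We can therefore choose $\zeta$ to make the derivative negative.

Define $f_n$ as in (a). All these densities are positive and have standard normal marginals, so the product of their marginals is always $\phi_0$. For $\mathcal R_\alpha$, the term $\int\phi_0^\alpha f$ is weakly continuous in $f$, and $\int f^{1+\alpha}$ is weakly lower semicontinuous by duality. The index $\mathcal A_\alpha$ is a convex divergence from $\phi_0$, and such divergences are weakly lower semicontinuous [2, Theorem 2.34]. The argument of (a) now gives (5), with $\mathbf X^{(k)}=(Z_{1k},Z_{2k})^T$ standard normal for $k=1,2$.

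(c) Write $I$ for mutual information, and assume that every $I(Z_{j1};Z_{j2})$ is finite, since otherwise (3) is trivial. After an affine change of coordinates, $\mathbf X^{(1)}$ consists of independent standard normal variables $U_1,\dots,U_{p_1}$, of which the first $r$ are the standardized $Z_{j1}$. These variables remain independent conditionally on $\mathbf X^{(2)}$.

If $\sum w_j^2=1$, then $\sum w_jU_j$ is standard normal. Applying the Shannon–Stam inequality conditionally on $\mathbf X^{(2)}$ gives

$$I\Big(\sum_jw_jU_j;\mathbf X^{(2)}\Big)\le\sum_jw_j^2I(U_j;\mathbf X^{(2)})=\sum_{j\le r}w_j^2I(Z_{j1};Z_{j2}).$$

Replacing $\mathbf X^{(2)}$ by one of its linear combinations cannot increase the left side, and (3) follows. □
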